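# The Price of Nesting: Tight Bounds for Optimising Non-Differentiable Models via Reparameterisation and Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diagonalisation SGD (DSGD) optimises the expectation of a discontinuous program by replacing its if-statements with increasingly sharp sigmoids. Its known guarantee is asymptotic, and its variance bound deteriorates with the depth $\ell$ to which guards are nested. We show that this deterioration is intrinsic to the approach. For programs of bounded size with non-degenerate guards, finding an $\epsilon$-stationary point of the unsmoothed objective takes $\tilde\Theta(\epsilon^{-(\ell+4)})$ independently sampled smoothed gradients in the worst case. DSGD attains this rate with a schedule that depends only on $\ell$. The lower bound holds for every randomised optimiser, even one that redesigns the sigmoid and its backward derivative for each if-statement in each step. Common random numbers can reduce the exponent by at most one. By contrast, the score estimator needs only $O(\epsilon^{-4})$ samples at every depth.

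## 1 INTRODUCTION

We study the cost of finding stationary points of objectives
$$g(\theta)=\mathbb E_{\mathbf s}\big[[\![F]\!](\phi_\theta(\mathbf s))\big],$$
where $\phi_\theta$ is a reparameterisation and $[\![F]\!]$ is the function computed by a program $F$. Such objectives arise in variational inference for probabilistic programs. If $F$ contains if-statements, differentiating under the expectation gives a biased gradient estimator (Lee et al., 2018).

**Smoothing and Diagonalisation.** Khajwal et al. (2023) replace each if-statement by a mixture of its branches, weighted by a sigmoid of width $\eta$. The DSGD algorithm of Wagner, Khajwal and Ong (2024) lets this *accuracy coefficient* tend to zero during optimisation. Their convergence proof rests on a variance bound $O(\eta^{-\ell})$, where $\ell$ is the nesting depth of guards. They leave convergence rates and adaptive tuning of $\eta$ to future work.

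If the bias is of order $\eta$, the usual analysis of SGD suggests a cost of $\epsilon^{-4}\cdot\epsilon^{-\ell}$ for reaching gradient norm $\epsilon$. However, the second factor can sometimes be almost eliminated.

**Example 1.1.** Let $F\equiv\mathbf{if}\ z<0\ \mathbf{then}\ 0\ \mathbf{else}\ 1$ and $z\sim\mathcal N(\theta,1)$. The smoothed objective is $\mathbb E[\Phi(\theta+\eta\zeta)]$, where $\Phi$ is the standard normal distribution function and $\zeta$ is standard logistic. Its derivative has an asymptotic expansion in even powers of $\eta$. Richardson extrapolation over $\eta,2\eta,\dots,r\eta$ therefore has bias $O(\eta^{2r})$ and variance $O(\eta^{-1})$. Bias $\epsilon$ costs only variance $O(\epsilon^{-1/(2r)})$, for any fixed $r$.

One could also try other sigmoids, a separate accuracy for each if-statement, or surrogate derivatives. *Can any combination of these remove the dependence on nesting depth?*

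**Contributions.** We show that none of them can. We work with a class of problems defined by bounds on the program and the reparameterisation, so that bias and variance bounds are derived rather than assumed. Up to logarithmic factors, we prove the following (Theorem 5.3).

- Every optimiser needs $\epsilon^{-(\ell+4)}$ smoothed gradients. It may choose the relaxation of each if-statement adaptively, provided that a negative guard never gives the else-branch more than half of the weight.
- DSGD matches this bound with $\eta_k=k^{-1/(\ell+4)}$ and step sizes $\gamma_k=k^{-(\ell+2)/(\ell+4)}$.
- For the logistic smoothing used by DSGD, the lower bound already holds for *safe* programs, the fragment covered by its convergence theorem.
- If several gradients may share a sample, $\epsilon^{-(\ell+3)}$ gradients remain necessary.

**Related Work.** The framework is that of Wagner et al. (2024). Our upper bound combines a uniform version of their variance estimate with the standard analysis of biased SGD (Ghadimi and Lan, 2013; Ajalloeian and Stich, 2020). The lower bound is the main contribution.

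The relaxations we allow include the binary Gumbel-softmax gate (Maddison et al., 2017; Jang et al., 2017) and straight-through derivatives (Bengio et al., 2013). Shekhovtsov (2021) analyses their bias and variance. He observes that, in a network with $\ell$ binary layers, a non-negligible Gumbel-softmax gradient has probability of order $\eta^\ell$. This rarity is one ingredient of our proof. On its own, it does not constrain an optimiser that learns from coarse smoothings, as in Example 1.1.

Hu et al. (2016) prove convex lower bounds for oracles with a tunable bias–variance trade-off, and Bhavsar and Prashanth (2020) give non-convex upper bounds for related oracles. Shyam and Bullins (2026) prove non-convex lower bounds for a fixed level of bias. These lower bounds let an adversary design the oracle's noise. Here all answers, at all accuracies, must come from differentiating one small program. We are not aware of an earlier oracle lower bound in terms of nesting depth.

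Our hard objective adapts the chain construction and regulariser of Carmon et al. (2020). It also uses a version of the smooth progress indicator from the lower bounds of Arjevani et al. (2023). Their oracle withholds the next descent direction on most calls. Ours displays the relevant coordinates and hides their signs.

## 2 PROBLEM SETUP

We use the language of Wagner et al. (2024):
$$F::=z_j\mid f(F,\dots,F)\mid\mathbf{if}\ F<0\ \mathbf{then}\ F\ \mathbf{else}\ F.$$
Primitives $f$, which include constants, are smooth with polynomially bounded derivatives. An expression in $n$ variables denotes a function $[\![F]\!]:\mathbb R^n\to\mathbb R$ in the usual way.

Variables and constants have *depth* $0$, and an application has the largest depth of its arguments. The depth of $\mathbf{if}\ G<0\ \mathbf{then}\ F_1\ \mathbf{else}\ F_2$ is the maximum of $1+\operatorname{depth}G$ and the depths of $F_1,F_2$. We call $G$ its *guard*.

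A guard is *safe* if it applies an almost everywhere non-zero primitive to distinct variables, or if it is a conditional built from three safe guards. An expression is safe if all its guards are.

A *guide* is a smooth map $\mu:\mathbb R^d\times\mathbb R\to\mathbb R^n$ with polynomially bounded derivatives. It defines the objective
$$g(\theta)=\mathbb E\big[[\![F]\!](\mu(\theta,\xi)+\mathbf s)\big],\qquad(\xi,\mathbf s)\sim\mathcal N(0,I_{1+n}).$$
Thus the variational family consists of Gaussian mixtures, and the reparameterisation $(\xi,\mathbf s)\mapsto(\xi,\mu(\theta,\xi)+\mathbf s)$ is a diffeomorphism with Jacobian determinant $1$.

**Assumption 2.1.** For a constant $K\ge1$:

- **(A1)** $F$ has at most $K$ nodes and $n\le K$. Each primitive is $K$-Lipschitz, and is convex, concave, or has Hessian norm at most $K$.
- **(A2)** Each branch of a conditional is a conditional or an application of a primitive bounded by $K$ in absolute value.
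- **(A3)** Each guard $G$ satisfies $\mathbb P(|[\![G]\!](\mathbf v+\mathbf s)|\le t)\le Kt$ for all $\mathbf v\in\mathbb R^n$ and $t>0$.
- **(A4)** $\|\mathbf J_\theta\mu\|\le K$, the gradient $\nabla g$ is $1$-Lipschitz, and $g(0)-\inf g\le1$.

Let $\mathcal C(\ell,K)$ be the class of such pairs $(F,\mu)$ with $F$ of depth at most $\ell$. The parameter dimension $d$ is unrestricted.

**Smoothings.** A *gate* is a pair of measurable functions $\psi,\dot\psi:\mathbb R\to\mathbb R$ with
$$\psi(x)\le\tfrac12\quad\text{for }x<0.\tag{1}$$
A *smoothing* $\Psi$ assigns a gate to each conditional. A conditional is then evaluated as $(1-\psi(G))F_1+\psi(G)F_2$, using the smoothed values of its subexpressions.

Let $D^\Psi F(\mathbf z)\in\mathbb R^n$ be the result of applying the chain rule with $\dot\psi$ in place of $\psi'$. We write $D_1^\Psi F$ for its $z_1$-component. Gates need not be monotone or continuous, and $\dot\psi$ need not be related to $\psi$.

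The *logistic smoothing* $[\![F]\!]_\eta$ uses $\psi(x)=\sigma_\eta(x)=1/(1+e^{-x/\eta})$ and $\dot\psi=\sigma_\eta'$ at every conditional. We denote its objective by $g_\eta$.

**Problem Statement.**

> An optimiser knows $F$, $d$ and $\epsilon$. A query $(\theta,\Psi)$ is answered by
> $$\mathbf J_\theta\mu(\theta,\xi)^{\top}D^\Psi F(\mu(\theta,\xi)+\mathbf s)\tag{2}$$
> for a fresh, undisclosed sample $(\xi,\mathbf s)$. How many queries are needed to output an *$\epsilon$-stationary point*, that is, a $\theta$ with $\|\nabla g(\theta)\|\le\epsilon$?

Queries may depend measurably on earlier answers and on internal randomness. The model covers DSGD, Adam, mini-batching, adaptive accuracy coefficients and extrapolation from independent samples.

In the *shared-sample model*, the optimiser submits $M$ queries at a time. They are answered with the same $(\xi,\mathbf s)$, which is then disclosed. All $M$ queries are counted.

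**Notation.** Positive constants $c,C$ may change from line to line. They may depend on $\ell$ and on the constants in the hypotheses, but not on $d,\epsilon,\eta$ or $\delta$. We use the divergence $\chi^2(\nu\|\nu_0)=\mathbb E_{\nu_0}[(d\nu/d\nu_0-1)^2]$, which cannot increase when the same map is applied to both laws.

Fix a smooth non-decreasing $\lambda:\mathbb R\to[0,1]$ with $\lambda=0$ on $(-\infty,0]$ and $\lambda(u)+\lambda(1-u)=1$. Put $\beta(u)=\lambda(4u-2)$, so that $\beta=0$ on $(-\infty,\frac12]$ and $\beta=1$ on $[\frac34,\infty)$.

## 3 A RATE FOR DIAGONALISATION SGD

A rate requires estimates that are uniform over the class. The following two results are proved in Appendix A.

**Lemma 3.1 (Variance and Bias).** *For $(F,\mu)\in\mathcal C(\ell,K)$, $\theta\in\mathbb R^d$ and $0<\eta\le1$,*
$$\mathbb E\big\|\nabla_\theta[\![F]\!]_\eta(\mu(\theta,\xi)+\mathbf s)\big\|^2\le C\eta^{-\ell},\qquad\|\nabla g_\eta(\theta)-\nabla g(\theta)\|\le C\eta\log^2(e/\eta).$$

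DSGD starts at $\theta_1=0$ and iterates
$$\theta_{k+1}=\theta_k-\gamma_k\nabla_\theta[\![F]\!]_{\eta_k}(\mu(\theta_k,\xi_k)+\mathbf s_k).$$

**Proposition 3.2 (Rate).** *Let $\gamma_k=k^{-(\ell+2)/(\ell+4)}$ and $\eta_k=k^{-1/(\ell+4)}$. Draw $\hat\theta$ from $\theta_1,\dots,\theta_N$ with probabilities proportional to $\gamma_k$. Then on $\mathcal C(\ell,K)$,*
$$\mathbb E\|\nabla g(\hat\theta)\|^2\le CN^{-2/(\ell+4)}\log^5(eN).$$

## 4 FROM CHANNELS TO HARD PROBLEMS

We reduce the lower bound to a property of small programs. A *channel* of depth $\ell\ge1$ is a family $(P_\delta)_{0<\delta\le1/6}$ of expressions in $z_1,z_2,\dots$. We require that they have depth at most $\ell$, denote bounded functions, and satisfy (A1)–(A3) with a constant independent of $\delta$. The *response* of $P_\delta$ is
$$m(t)=\mathbb E[\![P_\delta]\!](\mathbf s+t\mathbf e_1)-\mathbb E[\![P_\delta]\!](\mathbf s).$$

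We want the response to have slope of order $\delta$, whilst smoothed gradients reveal almost nothing about the sign of that slope. For constants $0<c_0\le1\le C_0$, consider these conditions.

- **(L1)** $m'\ge c_0\delta$ on $[-1,1]$.
- **(L2)** $m$ is odd. For each permitted $\Psi$ and $t\in[0,\delta]$, there is a symmetric law $Q_{\Psi,t}$ on $\mathbb R$ such that, for both signs,
$$\chi^2\big(\operatorname{Law}D_1^\Psi P_\delta(\mathbf s\pm t\mathbf e_1)\,\big\|\,Q_{\Psi,t}\big)\le C_0\delta^{\ell+2}.$$
- **(L3)** For each permitted $\Psi$ and $|t|\le\delta$, we have $\mathbb P(D_1^\Psi P_\delta(\mathbf s+t\mathbf e_1)\ne0)\le C_0\delta^{\ell+1}$.

**Proposition 4.1 (Reduction).** *Let a channel satisfy (L1). There is a $K$ such that, for all sufficiently small $\epsilon$, there are a $\delta$ and a random guide $\mu$ with $(z_0+P_\delta,\mu)\in\mathcal C(\ell,K)$ and $d=O(\epsilon^{-2}\log(1/\epsilon))$ having the following property. An optimiser using permitted smoothings outputs an $\epsilon$-stationary point with probability at most $\epsilon$ if either*

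1. *(L2) holds and it makes at most $c\,\epsilon^{-(\ell+4)}\log^{-\ell/2}(1/\epsilon)$ queries; or*
2. *(L3) holds and it makes at most $c\,\epsilon^{-(\ell+3)}\log^{-(\ell-1)/2}(1/\epsilon)$ queries in the shared-sample model with $M\le\epsilon^{-\ell}$.*

The proof is in Appendix B. Informally, the objective has $T\asymp\epsilon^{-2}$ consecutive stages. Passing a stage requires a point correlated with a secret string of $B\asymp\log(1/\epsilon)$ signs, which is too long to guess.

The guide sends the dependence on the current string through the channel, and everything else through $z_0$. With $\delta\asymp\epsilon\sqrt B$, its Jacobian stays bounded. By (L2), an answer carries only $O(\delta^{\ell+2})$ information about the string. The total cost is therefore of order $TB/\delta^{\ell+2}$.

## 5 CONSTRUCTING THE CHANNELS

### 5.1 A Relay for Arbitrary Gates

A wide sigmoid normally lets gradients pass with constant probability. We first build a program in which no gate can do so. Write $I(G)\equiv\mathbf{if}\ G<0\ \mathbf{then}\ 0\ \mathbf{else}\ 1$, and define the primitives
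$$\operatorname{cap}(x)=\tfrac34\delta-\int_{-\infty}^x\lambda(2u/\delta)\,du,\qquad\tau(z)=\tfrac13(1+\Phi(z)).$$

The function $\operatorname{cap}$ is a smoothed, inverted ReLU. It is concave, non-increasing and $1$-Lipschitz. It equals $\frac34\delta$ for $x\le0$ and $\delta-x$ for $x\ge\delta/2$. In particular, $\operatorname{cap}(x)\ge0$ exactly when $x\le\delta$, and $x\mapsto\operatorname{cap}(|x|)$ is smooth and concave.

Given a guard $G_1$ of depth $0$ in $z_1,z_2$, define its *relay* $E_\ell$ by
$$E_j\equiv\beta(I(G_j))\quad(1\le j\le\ell),\qquad G_j\equiv\operatorname{cap}\big(\tau(z_{j+1})-E_{j-1}\big)\quad(2\le j\le\ell).$$

**Lemma 5.1 (Relay).**

1. *$[\![E_j]\!]$ is the indicator of $[\![G_1]\!]\ge0$. If this event has probability at most $\delta$ under every shift of $\mathbf s$, then $G_2,\dots,G_\ell$ satisfy (A3) with constant $6$.*
2. *Fix any smoothing $\Psi$ and any $z_1,z_2$. Then $D_1^\Psi E_\ell=0$ unless $[\![G_1]\!]\ge0$ and $\partial_1[\![G_1]\!]\ne0$. For independent standard normal $z_3,\dots,z_{\ell+1}$,*
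$$\mathbb P(D_1^\Psi E_\ell\ne0)\le(3\delta)^{\ell-1}.$$

*Proof.* (1) Let $j\ge2$. If $[\![E_{j-1}]\!]=1$, then $[\![G_j]\!]=\frac34\delta$. If $[\![E_{j-1}]\!]=0$, then $[\![G_j]\!]<-\frac16$. This gives the first claim by induction. For $t<\frac16$, the event $|[\![G_j]\!]|\le t$ is empty unless $t\ge\frac34\delta$, in which case its probability is at most $\delta\le\frac43t$. For $t\ge\frac16$ the bound is trivial.

(2) Let $\tilde G_j,\tilde E_j$ be the smoothed values. The chain rule gives
$$D_1^\Psi E_j=\beta'(\psi_j(\tilde G_j))\,\dot\psi_j(\tilde G_j)\,D_1^\Psi G_j,$$
and, for $j\ge2$,
$$D_1^\Psi G_j=-\operatorname{cap}'\big(\tau(z_{j+1})-\tilde E_{j-1}\big)\,D_1^\Psi E_{j-1}.$$
Suppose $D_1^\Psi E_\ell\ne0$. Then $\partial_1[\![G_1]\!]\ne0$ and every $\psi_j(\tilde G_j)$ exceeds $\frac12$. By (1), every $\tilde G_j$ is non-negative. Since the factors $\operatorname{cap}'$ are also non-zero,
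$$0<\tau(z_{j+1})-\tilde E_{j-1}\le\delta\qquad(2\le j\le\ell).$$
The value $\tilde E_{j-1}$ depends only on $z_1,\dots,z_j$, and $\tau(z_{j+1})$ is uniform on $(\frac13,\frac23)$. Each of these events therefore has conditional probability at most $3\delta$. ∎

### 5.2 Hiding the Sign

We use three channels. The *slab channel* is
$$P^{\rm slab}\equiv\sin(z_2)\cdot E_\ell,\qquad G_1\equiv\operatorname{cap}(|z_1-z_2|).$$
Formally, the product applies the primitive $(z,u)\mapsto\sin(z)\beta(u)$ to $z_2$ and $I(G_\ell)$. The smoothed derivative is non-zero with probability $O(\delta^\ell)$. On that event $z_2$ is within $O(\delta)$ of being symmetrically distributed, which contributes the further factor $\delta^2$ in (L2).

The *half-slab channel* makes non-zero derivatives rarer, without masking their sign:
$$P^{\rm half}\equiv E_\ell,\qquad G_1\equiv\operatorname{cap}(|z_2|)+\operatorname{cap}(-z_1)-\tfrac34\delta.$$

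Relays use a primitive of high curvature and, for $\ell\ge2$, unsafe guards. Neither is needed against logistic smoothings. Let $S_0\equiv z_1$ and $S_j\equiv\mathbf{if}\ S_{j-1}<0\ \mathbf{then}\ {-1}\ \mathbf{else}\ 1$. With the odd function $h(u)=2\lambda(u+\frac12)-1$, the *safe channel* is
$$P^{\rm safe}\equiv h(S_\ell)\cdot\sin(z_2+W),\qquad W\equiv\beta\big(I(z_3)-I(z_3-\delta)\big).$$
Here $(u,v)\mapsto h(u)\sin v$ is a single primitive. This expression is safe, and its guards are built from affine functions by conditionals. The derivatives of each order of its primitives are bounded independently of $\delta$.

**Proposition 5.2 (Channels).** *These three families are channels of depth $\ell$ satisfying (L1). Moreover:*

1. *$P^{\rm slab}$ satisfies (L2) for all smoothings;*
2. *$P^{\rm safe}$ satisfies (L2) for the logistic smoothings with arbitrary $\eta>0$;*
3. *$P^{\rm half}$ satisfies (L3) for all smoothings.*

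The proof is in Appendix C.

### 5.3 Concluding Optimality

Let $\mathsf N(\ell,K,\epsilon)$ be the least query budget with which some optimiser outputs an $\epsilon$-stationary point with probability at least $\frac12$ on every problem in $\mathcal C(\ell,K)$.

**Theorem 5.3 (The Price of Nesting).** *For every $\ell\ge1$ there is a $K_\ell$ such that the following hold for each $K\ge K_\ell$ and all sufficiently small $\epsilon$.*

1. *With arbitrary, adaptively chosen smoothings,*
$$\frac{c\,\epsilon^{-(\ell+4)}}{\log^{\ell/2}(1/\epsilon)}\ \le\ \mathsf N(\ell,K,\epsilon)\ \le\ C\,\epsilon^{-(\ell+4)}\log^{5(\ell+4)/2}(1/\epsilon).$$
*DSGD attains the upper bound.*
2. *With logistic smoothings and adaptively chosen $\eta$, the same lower bound holds for the safe expressions $z_0+P^{\rm safe}$.*
3. *In the shared-sample model with $M\le\epsilon^{-\ell}$ and arbitrary smoothings, at least $c\,\epsilon^{-(\ell+3)}\log^{-(\ell-1)/2}(1/\epsilon)$ queries are necessary.*

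*Proof.* For the upper bound, choose $N$ in Proposition 3.2 so that $\mathbb E\|\nabla g(\hat\theta)\|^2\le\epsilon^2/2$, and apply Markov's inequality. For the lower bounds, combine Propositions 4.1 and 5.2. The success probability averaged over the random guide is at most $\epsilon$, so it is at most $\epsilon$ for some fixed guide. ∎

#### 5.3.1 Discussion

**Optimality of the Variance Bound.** The slab channel also shows directly that no choice of gates improves the exponent $\ell$ in the trade-off of Lemma 3.1. The following is proved in Appendix C.

**Corollary 5.4.** *If $D_1^\Psi P^{\rm slab}(\mathbf s)$ estimates $m'(0)$ with bias at most $c_0\delta/2$, then its second moment is at least $c\,\delta^{-\ell}$.*

**Comparison with the Score Estimator.** With $\mu=\mu(\theta,\xi)$, the score estimator with a baseline is
$$\mathbf J_\theta\mu^\top\mathbf s\,\big([\![F]\!](\mu+\mathbf s)-[\![F]\!](\mu)\big).$$
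It uses values of the program and is not of the form (2). It is unbiased, and its second moment is bounded by (3) below. Inequality (5) with $\gamma_k=N^{-1/2}$ then gives a cost of $O(\epsilon^{-4})$ at every depth.

For fixed $\ell\ge1$ and $K\ge K_\ell$, smoothing is thus polynomially worse than the score estimator in the worst case. This is compatible with the variance reductions that Wagner et al. (2024) observe on particular models at moderate accuracy.

## 6 CONCLUDING REMARKS

Each level of nesting multiplies the worst-case cost of optimisation with smoothed gradients by $1/\epsilon$, up to logarithmic factors. With a suitable fixed schedule, DSGD already has the optimal exponent. Adaptive accuracy coefficients, other gates and other update rules cannot improve it on the class studied here.

**Limitations and Future Directions.** The bounds are minimax statements: the hard program and the parameter dimension depend on $\epsilon$, and a fixed problem may be much easier. The lower bounds concern optimisers that learn about the guide only through (2), with gates satisfying (1). They do not cover methods that use program values or rewrite the program. The class bounds the guide's Jacobian but not its curvature. We have not determined the exact logarithmic factors, nor where the shared-sample exponent lies between $\ell+3$ and $\ell+4$ for fixed $M$.

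## A Supplementary Materials for Section 3

By (A2), conditionals take values in $[-K,K]$ under both the exact and the logistic semantics. Since primitives are Lipschitz, induction gives, for every subexpression $E$,
$$\big|[\![E]\!]_\eta-[\![E]\!]\big|\le C,\qquad\big|[\![E]\!](\mathbf z)-[\![E]\!](\mathbf z')\big|\le C(1+\|\mathbf z-\mathbf z'\|).\tag{3}$$

*Proof of Lemma 3.1.* **Variance.** We use integration by parts as in Wagner et al. (2024), but on unit intervals, to obtain uniformity in the guide.

Restrict all functions to a unit segment parallel to a coordinate axis. On this segment put $|u|_*=\sup|u'|+\int|u''|$. If the oscillation of $u$ is at most $C$, then for any point $x_0$ of the segment,
$$\int(u')^2=\big[(u-u(x_0))u'\big]-\int(u-u(x_0))u''\le2C|u|_*.\tag{4}$$
By (3), this applies to every smoothed subexpression. It also applies to every sigmoid weight. We prove by structural induction that $|[\![E]\!]_\eta|_*\le C\eta^{-j}$ when $E$ has depth $j$. Variables and constants are immediate.

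For an application $v=f(\mathbf u)$,
$$v''=\mathbf u'^\top\nabla^2f\,\mathbf u'+\nabla f\cdot\mathbf u''.$$
If $\nabla^2f$ is bounded, (4) controls the absolute integral of the first term. If $f$ is convex or concave, that term has constant sign and integral $[v']-\int\nabla f\cdot\mathbf u''$. In either case, $|v|_*\le C\sum_i|u_i|_*$.

For a weight $v=\sigma_\eta(u)$, we have $0\le\sigma_\eta'\le1/\eta$ and $|\sigma_\eta''|\le\sigma_\eta'/\eta$. Moreover,
$$\int\sigma_\eta'(u)(u')^2=\big[\sigma_\eta(u)u'\big]-\int\sigma_\eta(u)u''\le2|u|_*.$$
Hence $|v|_*\le3|u|_*/\eta$. A conditional applies the map $(v,p,q)\mapsto(1-v)p+vq$, whose gradient and Hessian are bounded on $[0,1]\times[-K,K]^2$. The argument for applications completes the induction.

By (4), $|\partial_i[\![F]\!]_\eta|^2$ has integral at most $C\eta^{-\ell}$ over every unit segment in direction $i$. The suprema of the standard normal density over the intervals $[k,k+1]$, $k\in\mathbb Z$, are summable. Therefore $\mathbb E\|\nabla[\![F]\!]_\eta(\mathbf v+\mathbf s)\|^2\le C\eta^{-\ell}$ for every $\mathbf v$. The first claim follows from (A4).

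**Bias.** Put $\Lambda=\log(e/\eta)\ge1$. Call $\mathbf z$ *good* if every guard satisfies $|[\![G]\!](\mathbf z)|\ge C_1\eta\Lambda$. We claim that, for large enough $C_1$, every subexpression $E$ has smoothing error at most $C_E\eta$ at good points.

Take $C_E=0$ for variables and constants, and $C_E=K\sum_iC_{E_i}$ for applications. For a conditional with branches $F_1,F_2$, take $C_E=\max(C_{F_1},C_{F_2})+2K$. Then set $C_1=1+\max_EC_E$.

Only conditionals need an argument. By induction, the smoothed guard has the correct sign and magnitude at least $\eta\Lambda$. The wrong branch therefore has weight at most $e^{-\Lambda}\le\eta$, which proves the claim.

By (A3), $\mathbf v+\mathbf s$ fails to be good with probability at most $C\eta\Lambda$. Differentiating the Gaussian density gives $\nabla_{\mathbf v}\mathbb E f(\mathbf v+\mathbf s)=\mathbb E[\mathbf sf(\mathbf v+\mathbf s)]$ for measurable $f$ of at most linear growth. Apply this to $f=[\![F]\!]_\eta-[\![F]\!]$. By (3) and (A4),
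$$\|\nabla g_\eta-\nabla g\|\le C\eta+C\eta\Lambda^2+C\,\mathbb E\big[\|\mathbf s\|\mathbf 1_{\|\mathbf s\|>\Lambda}\big].$$
The last expectation is at most $e^{-\Lambda}\mathbb E[\|\mathbf s\|e^{\|\mathbf s\|}]\le C\eta$. ∎

*Proof of Proposition 3.2.* Let $b_k$ and $V_k$ bound the bias and second moment in step $k$. Use Lipschitz smoothness of $g$ and the inequality $\langle p,q\rangle\ge\frac12\|p\|^2-\frac12\|p-q\|^2$ to get
$$\mathbb Eg(\theta_{k+1})\le\mathbb Eg(\theta_k)-\tfrac12\gamma_k\mathbb E\|\nabla g(\theta_k)\|^2+\tfrac12\gamma_kb_k^2+\tfrac12\gamma_k^2V_k.$$
Summing and using $g(0)-\inf g\le1$ yields
$$\mathbb E\|\nabla g(\hat\theta)\|^2\le\frac{2+\sum_{k\le N}(\gamma_kb_k^2+\gamma_k^2V_k)}{\sum_{k\le N}\gamma_k}.\tag{5}$$
Our schedule has $\gamma_k\eta_k^2=\gamma_k^2\eta_k^{-\ell}=1/k$. By Lemma 3.1, the numerator is at most $C\log^5(eN)$. The denominator is at least $N\gamma_N=N^{2/(\ell+4)}$. ∎

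## B Supplementary Materials for Section 4

### B.1 The Objective

Fix integers $T,B\ge1$ and $\omega\in\{\pm1\}^{T\times B}$, with rows $\omega_i$. For $x\in\mathbb R^{T\times B}$, put
$$y_0=1,\qquad y_i=\frac1B\sum_{j=1}^B\omega_{ij}\tanh x_{ij}\quad(1\le i\le T).$$
Let $\alpha(u)=\lambda(4u-1)$, which vanishes for $u\le\frac14$ and equals $1$ for $u\ge\frac12$. Define
$$\begin{aligned}
U(x)&=-\sum_{i=1}^T\beta(y_{i-1})(1+y_i)+\frac1{8B}\sum_{i,j}\log\cosh x_{ij},\\
w_i(y)&=\beta(y_{i-1})\Big[1-\lambda\Big(\sum_{r\ge i}\alpha(y_r)^2\Big)\Big],\\
H_j(x)&=-\sum_{i=1}^Tw_i(y)\,\omega_{ij}\tanh x_{ij},\\
V(x)&=U(x)+\sum_{i=1}^Tw_i(y)\,y_i.
\end{aligned}$$
Then $U=V+\frac1B\sum_jH_j$. The optimiser will see $V$ directly and the $H_j$ through the channel.

**Lemma B.1.** *There is an absolute constant $L\ge1$ such that:*

1. *$U(0)-\inf U\le2T$ and $\|\nabla^2U\|\le L/B$.*
2. *If $y_T<\frac14$, then $\|\nabla U(x)\|>1/(32\sqrt B)$.*
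3. *At each $y$, all but at most one of the $w_i$ vanish together with their gradients.*
4. *$|H_j|\le1$, $\|\nabla H_j\|\le L$ and $\|\nabla V\|\le L\sqrt{T/B}$.*

*Proof.* (1) We have $U(0)=-1$ and $U\ge-2T$. The Jacobian of $x\mapsto y$ has norm at most $B^{-1/2}$. As a function of $y$, the first sum in $U$ has bounded partial derivatives and a tridiagonal Hessian with bounded entries. By the chain rule, $\nabla^2U$ is the sum of a matrix of norm $O(1/B)$ and a diagonal matrix with entries $O(1/B)$.

(2) Let $i\ge1$ be least with $y_i<\frac34$, so that $\beta(y_{i-1})=1$. Put $v_j=\omega_{ij}\tanh x_{ij}$. Then
$$-B\,\omega_{ij}\frac{\partial U}{\partial x_{ij}}=A(1-v_j^2)-\frac{v_j}8,\qquad A=1+\beta'(y_i)(1+y_{i+1})\ge1,$$
where the second term of $A$ is absent if $i=T$.

The concave function $1-v^2-v/8$ equals $\frac18$ at both $v=-1$ and $v=\frac78$. Hence the partial derivative has magnitude at least $1/(8B)$ whenever $v_j\le\frac78$. The proportion $p$ of such indices satisfies $-p+\frac78(1-p)\le y_i<\frac34$, so $p>\frac1{15}$. The claim follows since $8\sqrt{15}<32$.

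(3) If $w_i\ne0$, then $y_{i-1}>\frac12$ and $\alpha(y_{i-1})=1$. This forces $w_{i'}=0$ for every $i'<i$. A non-negative smooth function has zero gradient wherever it vanishes.

(4) Where $w_i\ne0$, we have $\sum_{r\ge i}\alpha(y_r)^2<1$. The gradient of this sum then has norm at most $2\sup|\alpha'|$, so $\|\nabla_yw_i\|=O(1)$.

With (3), this proves the bounds on $H_j$ and gives $\|\nabla(V-U)\|=O(B^{-1/2})$. Each of the $TB$ partial derivatives of $U$ is $O(1/B)$, which gives the bound on $\nabla V$. ∎

Define the open sets
$$R_i=\{x:y_r<\tfrac14\text{ for all }r\ge i\},\qquad R_1\subseteq\dots\subseteq R_T.$$
Obtain $V^{(i)}$ and $H_j^{(i)}$ by replacing $y_i,\dots,y_T$ with $0$ in the formulae for $V$ and $H_j$. Explicit occurrences of $x$ and $\omega$ are left unchanged. Then $V^{(i)}$ depends on $\omega$ only through $\omega_{<i}$, and
$$H_j^{(i)}(x)=-\sum_{r\le i}w_r(y_0,\dots,y_{i-1},0,\dots,0)\,\omega_{rj}\tanh x_{rj}.\tag{6}$$

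**Lemma B.2.** *On $R_i$, we have $V=V^{(i)}$ and $H_j=H_j^{(i)}$.*

*Proof.* On $R_i$, $\alpha(y_r)=\beta(y_r)=0$ for $r\ge i$. The replacement therefore changes no weight. Moreover, $w_i=\beta(y_{i-1})$ and $w_r=0$ for $r>i$.

Apart from the $\log\cosh$ term, $V$ is the sum over $r$ of $w_ry_r-\beta(y_{r-1})(1+y_r)$. This summand vanishes for $r>i$ and equals $-\beta(y_{i-1})$ for $r=i$. Thus $V$ is also unchanged. ∎

### B.2 The Guide

Set
$$B=\big\lceil128(\ell+5)\log\tfrac1\epsilon\big\rceil,\quad a=1024L\epsilon^2,\quad b=\frac{32L\epsilon}{\sqrt B},\quad T=\Big\lfloor\frac1{2a}\Big\rfloor,\quad\delta=\frac{64\epsilon\sqrt B}{c_0}.$$
For small $\epsilon$, we have $b\le\delta\le\frac16$. Note that
$$\frac a{b^2}=\frac BL,\qquad\frac ab=32\epsilon\sqrt B,\qquad\frac{2a}{c_0\delta}=b.\tag{7}$$

The response $m$ is smooth, being a Gaussian convolution, and $m(0)=0$. By (L1), its restriction to $[-1,1]$ has a smooth inverse on $[-c_0\delta,c_0\delta]$, with Lipschitz constant at most $1/(c_0\delta)$.

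Choose smooth $p_1,\dots,p_B:\mathbb R\to[0,1]$ with disjoint compact supports and $\mathbb E\,p_j(\xi)=1/(2B)$. For $F\equiv z_0+P_\delta$ and $d=TB$, define
$$\mu_0(\theta)=aV(\theta/b),\qquad\mu_1(\theta,\xi)=m^{-1}\Big(2a\sum_{j=1}^Bp_j(\xi)H_j(\theta/b)\Big).$$
All other coordinates of $\mu$ are zero. The argument of $m^{-1}$ has magnitude at most $2a<c_0\delta$, so this defines a guide. By Lemma B.1 and (7),
$$|\mu_1|\le b\le\delta,\qquad\|\nabla_\theta\mu_1\|\le L,\qquad\|\nabla\mu_0\|\le32\epsilon L\sqrt T\le L.$$

The objective is
$$g(\theta)=aV(\theta/b)+\mathbb E_\xi\,m(\mu_1)+\text{const}=aU(\theta/b)+\text{const}.$$
By Lemma B.1 and (7), it satisfies (A4), and
$$\|\nabla g(\theta)\|>\epsilon\quad\text{whenever }\theta/b\in R_T.\tag{8}$$
Hence $(F,\mu)\in\mathcal C(\ell,K)$ for a $K$ depending only on the channel. We draw $\omega$ uniformly at random.

### B.3 Information in One Round

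A *round* consists of $M$ queries, with $M=1$ in case 1 of Proposition 4.1. The answer to $(\theta,\Psi)$ is
$$\nabla\mu_0+D_1^\Psi P_\delta(\mathbf s+\mu_1\mathbf e_1)\,\nabla_\theta\mu_1.\tag{9}$$
Define $\mu^{(i)}$ like $\mu$, using $V^{(i)}$ and $H_j^{(i)}$. By Lemma B.1(3), $|\mu_1^{(i)}|\le\delta$ as before. By Lemma B.2 and openness of $R_i$, the guides $\mu$ and $\mu^{(i)}$ give identical answers when $\theta/b\in R_i$.

Put $\kappa=C_0\delta^{\ell+2}$ in case 1, and $\kappa=2MC_0\delta^{\ell+1}$ in case 2.

**Lemma B.3.** *For any queries in a round, the law of the reply under $\mu^{(i)}$ has $\chi^2$-divergence at most $\kappa$ from a reference law that depends on $\omega$ only through $\omega_{<i}$.*

*Proof.* Fix $\omega_{<i}$, which determines $\mu_0^{(i)}$, and condition on $\xi$. At most one $p_j(\xi)$ is non-zero. If there is none, the reply does not depend on $\omega_{\ge i}$. Otherwise, by (6), the only remaining sign that matters is $\omega_{ij}$.

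*Case 1.* By Lemma B.1(3), at most one summand of (6) contributes to the value and gradient at the queried point. Since $m$ is odd, flipping $\omega_{ij}$ either fixes the pair $(\mu_1^{(i)},\nabla_\theta\mu_1^{(i)})$ or negates both entries.

Define the reference reply by replacing the scalar $D_1^\Psi P_\delta$ in (9) with a draw from $Q_{\Psi,|\mu_1^{(i)}|}$. By symmetry of $Q$, the law of this reply does not depend on $\omega_{ij}$. Condition (L2) bounds the divergence given $\xi$.

*Case 2.* Let $\nu_\pm$ be the conditional laws of $\mathbf s$ and the $M$ answers when $\omega_{ij}=\pm1$. Couple them using the same $\mathbf s$. By (L3), outside an event of probability $\kappa$, the second term of (9) vanishes for all $M$ queries and both signs. Thus $\operatorname{TV}(\nu_+,\nu_-)\le\kappa$.

Take $\bar\nu=(\nu_++\nu_-)/2$ as the reference. Since $|d\nu_\pm/d\bar\nu-1|\le1$,
$$\chi^2(\nu_\pm\|\bar\nu)\le\int|d\nu_\pm-d\bar\nu|=\operatorname{TV}(\nu_+,\nu_-)\le\kappa.$$

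In both cases, the divergence between the joint laws including $\xi$ is the average of the conditional divergences. Discarding $\xi$ cannot increase it. ∎

### B.4 Proof of Proposition 4.1

Let $N_0=\lfloor B/(64\kappa)\rfloor$. In both cases $\kappa\to0$ as $\epsilon\to0$, so $N_0\ge B/(128\kappa)$ for small $\epsilon$.

Consider an optimiser that uses fewer than $TN_0$ rounds. Treat its output as a further query, and pad the run to exactly $TN_0$ rounds. Divide the run into $T$ *epochs* of $N_0$ rounds each. Call a query in epoch $i$ *early* if $\theta/b\notin R_i$. By (8), an $\epsilon$-stationary output is early. Let $A_i$ be the event that the first early query occurs in epoch $i$.

We compare two experiments, run up to the end of epoch $i$.

- Under $\mathbb P'$, each epoch $r\le i$ is answered using $\mu^{(r)}$.
- Under $\mathbb Q$, epochs $r<i$ are answered in the same way, and epoch $i$ uses the reference laws of Lemma B.3.

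With the same randomness, the real run and the run under $\mathbb P'$ coincide until the first early query has been submitted. Hence $\mathbb P(A_i)=\mathbb P'(A_i)$.

Under $\mathbb Q$, all queries are independent of $\omega_{\ge i}$. For a fixed point and $r\ge i$, Hoeffding's inequality bounds the probability of $y_r\ge\frac14$ by $e^{-B/32}$. Therefore
$$\mathbb Q(A_i)\le TMN_0\,e^{-B/32}.$$

The likelihood ratio $d\mathbb P'/d\mathbb Q$ has one factor for each round of epoch $i$. Conditional on $\omega$, the optimiser's randomness and the past, each factor has second moment at most $1+\kappa$. The ratio thus has second moment at most $(1+\kappa)^{N_0}\le e^{B/64}$. By the Cauchy–Schwarz inequality,
$$\mathbb P(A_i)\le(TMN_0)^{1/2}e^{-B/128}.$$

We have $T\le\epsilon^{-2}$. Since $\delta\ge\epsilon\sqrt B$, we also have $MN_0\le B\delta^{-(\ell+2)}\le\epsilon^{-(\ell+2)}$. The success probability is consequently at most
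$$\sum_{i=1}^T\mathbb P(A_i)\le\epsilon^{-4-\ell/2}\,\epsilon^{\ell+5}\le\epsilon.$$

Finally, the number of queries $TMN_0$ is at least $c\,\epsilon^{-(\ell+4)}B^{-\ell/2}$ in case 1, and at least $c\,\epsilon^{-(\ell+3)}B^{-(\ell-1)/2}$ in case 2. ∎

## C Supplementary Materials for Section 5

**Lemma C.1.** *Let $\rho=d\nu/d\nu_0$. Suppose a statistic $Y$ vanishes outside an event $\mathcal S$ with $\nu_0(\mathcal S)\le\frac12$. Then*
$$\chi^2(\operatorname{Law}_\nu Y\,\|\operatorname{Law}_{\nu_0}Y)\le2\,\mathbb E_{\nu_0}\big[(\rho-1)^2\mathbf 1_{\mathcal S}\big].$$

*Proof.* The statistic factors through the map that collapses the complement of $\mathcal S$ to a point. After this map, the divergence is
$$\mathbb E_{\nu_0}\big[(\rho-1)^2\mathbf 1_{\mathcal S}\big]+\frac{\big(\mathbb E_{\nu_0}[(\rho-1)\mathbf 1_{\mathcal S}]\big)^2}{1-\nu_0(\mathcal S)}.$$
By the Cauchy–Schwarz inequality, the second term is at most the first. ∎

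*Proof of Proposition 5.2.* All three expressions denote bounded functions, have depth $\ell$ and $O(\ell)$ nodes, and have constant branches. Their primitives satisfy (A1) uniformly in $\delta$. It remains to check (A3) and the conditions (L1)–(L3).

**The slab channel.** Put $X=z_1-z_2$. Under every shift its density is below $\frac12$, so the event $\{[\![G_1]\!]\ge0\}=\{|X|\le\delta\}$ has probability at most $\delta$.

Suppose $|[\![G_1]\!]|\le t$. If $t<\delta/2$, then $\big||X|-\delta\big|\le t$. If $t\ge\delta/2$, then $|X|\le\delta+t\le3t$. Both events have probability $O(t)$. Together with Lemma 5.1, this gives (A3).

Now let $\nu$ be the law of $\mathbf z=\mathbf s+t\mathbf e_1$. Under $\nu$,
$$X\sim\mathcal N(t,2),\qquad z_2\mid X\sim\mathcal N\big(\tfrac{t-X}2,\tfrac12\big).\tag{10}$$
Since $[\![P^{\rm slab}]\!]=\sin(z_2)\mathbf 1_{|X|\le\delta}$, we obtain
$$m(t)=\int_{-\delta}^{\delta}q(t-x)\,dx,\qquad q(v)=\frac{e^{-1/4}}{\sqrt{4\pi}}\,e^{-v^2/4}\sin(v/2).$$
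The function $q$ is odd, and hence so is $m$. On $[-\frac76,\frac76]$, the derivative $q'(v)$ has the sign of $1-v\tan(v/2)$. This is positive because $\frac76\tan\frac7{12}<1$. Thus (L1) holds.

For (L2), fix $\Psi$ and $|t|\le\delta$. We have
$$D_1^\Psi P^{\rm slab}=\sin(z_2)\,\Delta,\qquad\Delta=D_1^\Psi E_\ell,$$
where $\Delta$ is a function of $X,z_3,\dots,z_{\ell+1}$ only.

Under a reference law $\nu_0$, let $X\sim\mathcal N(0,2)$, $z_2\sim\mathcal N(0,\frac12)$ and $z_3,\dots,z_{\ell+1}\sim\mathcal N(0,1)$ be independent. The law of $\sin(z_2)\Delta$ under $\nu_0$ is symmetric and independent of $t$. We take it as $Q_{\Psi,t}$.

By Lemma 5.1, the event $\mathcal S=\{\Delta\ne0\}$ is contained in $\{|X|\le\delta\}$ and has $\nu_0(\mathcal S)\le\delta(3\delta)^{\ell-1}\le\frac12$. By (10), the likelihood ratio $\rho=d\nu/d\nu_0$ depends only on $(X,z_2)$ and satisfies
$$\mathbb E_{\nu_0}[\rho\mid X]=e^{tX/2-t^2/4},\qquad\mathbb E_{\nu_0}[\rho^2\mid X]=e^{tX-t^2/2}\,e^{(t-X)^2/2}.$$
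Both are $1+O(\delta^2)$ when $|X|\le\delta$. Since $\mathcal S$ is determined by $X,z_3,\dots,z_{\ell+1}$,
$$\mathbb E_{\nu_0}\big[(\rho-1)^2\mathbf 1_{\mathcal S}\big]\le C\delta^2\nu_0(\mathcal S)\le C\delta^{\ell+2}.$$
Lemma C.1 gives (L2).

**The safe channel.** Each guard equals $z_1$, $z_3$ or $z_3-\delta$, or takes values in $\{\pm1\}$. Hence (A3) holds. Since $[\![W]\!]=\mathbf 1_{0\le z_3<\delta}$,
$$m(t)=(2\Phi(t)-1)\,e^{-1/2}\sin(1)\,\big(\Phi(\delta)-\tfrac12\big).$$
This function is odd and satisfies (L1).

We have $[\![S_j]\!]_\eta=\tanh([\![S_{j-1}]\!]_\eta/(2\eta))$. Thus $u(z_1)=h([\![S_\ell]\!]_\eta)$ is odd, and the smoothed derivative is
$$u'(z_1)\sin(z_2+\tilde W),\qquad\tilde W=[\![W]\!]_\eta.$$
Take $Q_{\Psi,t}$ to be the law of $u'(s_1+t)\sin s_2$. It is symmetric. Since $u'$ is even, it is also unchanged by $t\mapsto-t$.

If $\tilde W\ne0$, then $\sigma_\eta(z_3)-\sigma_\eta(z_3-\delta)>\frac12$. This forces $0<z_3<\delta$. As $\sigma_\eta'\le1/(4\eta)$, it also forces $\eta<\delta/2$. For $\eta\ge\delta/2$, the divergence in (L2) is therefore zero.

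Suppose $\eta<\delta/2$. If $u'(z_1)\ne0$, then $|[\![S_\ell]\!]_\eta|\le\frac12$. Applying $\operatorname{artanh}v\le2v$ on $[0,\frac12]$ at each of the $\ell$ levels gives $|z_1|\le(4\eta)^\ell/2$. Hence $\mathcal S=\{u'(z_1)\ne0\}$ has probability at most $(2\delta)^\ell\le\frac12$.

The variable $z_2+\tilde W$ is independent of $z_1$. Its density relative to $\mathcal N(0,1)$ is $z\mapsto\mathbb E\exp(\tilde Wz-\tilde W^2/2)$. For an independent copy $\tilde W'$, its divergence from $\mathcal N(0,1)$ is thus
$$\mathbb E\,e^{\tilde W\tilde W'}-1\le(e-1)\delta^2.$$
Lemma C.1, applied to $(z_1,z_2+\tilde W)$, gives (L2).

**The half-slab channel.** Both cap terms in $G_1$ are at most $\frac34\delta$. Hence $[\![G_1]\!]\ge0$ forces both to be non-negative, so $|z_2|\le\delta$ and $z_1\ge-\delta$. This event has probability at most $\delta$ under every shift.

Suppose $|[\![G_1]\!]|\le t$. If $t<\delta/4$, one of the cap terms is below $\delta/2$, so it equals $\delta-|z_2|$ or $\delta+z_1$, respectively. Given the other variable, this confines the corresponding variable to a set of length at most $4t$. If $t\ge\delta/4$, then $\operatorname{cap}(|z_2|)\ge-t$, so $|z_2|\le5t$. With Lemma 5.1, these bounds give (A3).

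Let $f(z_1)=\mathbb P([\![G_1]\!](z_1,s_2)\ge0)$. This function is non-decreasing. It vanishes for $z_1<-\delta$ and equals $2\Phi(\delta)-1$ for $z_1\ge0$. For $|t|\le1$, therefore,
$$m'(t)=\int_{[-\delta,0]}\Phi'(z-t)\,df(z)\ge c\delta,$$
which is (L1).

Finally, $\partial_1[\![G_1]\!]\ne0$ requires $z_1<0$. By Lemma 5.1, a non-zero smoothed derivative requires $z_1\in[-\delta,0)$ and $|z_2|\le\delta$, and has probability at most $\delta^2(3\delta)^{\ell-1}$. This is (L3). ∎

*Proof of Corollary 5.4.* Use the notation of the slab channel with $t=0$, and put $Y=\sin(z_2)\Delta$. By (10), $|\mathbb E[\sin z_2\mid X]|\le\delta/2$ on $\mathcal S$, and $\mathbb E[\sin^2z_2\mid X]\ge(1-e^{-1})/2$ everywhere. The Cauchy–Schwarz inequality gives
$$|\mathbb EY|^2\le\tfrac14\delta^2\,\mathbb P(\mathcal S)\,\mathbb E\Delta^2\le C\delta^{\ell+2}\,\mathbb EY^2.$$
By (L1) and the assumption on the bias, $\mathbb EY\ge c_0\delta/2$. Hence $\mathbb EY^2\ge c\,\delta^{-\ell}$. ∎
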